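# A Sharp Width Trade-off for Difference of log-sum-exp Neural Networks on Saddle Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many neurons each of the two components of a Difference-LSE network needs in order to approximate a smooth function whose Hessian has $p\ge1$ positive, $q\ge1$ negative, and no zero eigenvalues. With $K_+$ and $K_-$ neurons, and at low temperature, the uniform error is at most of order
$$T_*=\max\Big\{K_+^{-2/p},\ K_-^{-2/q},\ \big(K_+^{p}K_-^{q}\big)^{-2/(p^2+pq+q^2)}\Big\}.$$
For every $(p,q)$, we prove a matching lower bound on a nonempty open set of targets, with no restriction on the weights. With two inputs and equal widths $K$, the optimal rate is $K^{-4/3}$. This lies strictly between the rate $K^{-1}$ of strongly convex functions and the rate $K^{-2}$ of quadratic saddles. These results hold in particular for differences of max-affine functions. We also show that $T_*$ is a critical temperature: at temperatures larger by an arbitrarily small power, the error decays faster than every power of $T_*$.

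## I. Introduction

### A. Motivation

Calafiore, Gaubert and Possieri [1] introduced $\mathrm{DLSE}_T$ networks, which subtract one log-sum-exp network from another, and proved that they are universal approximators. Their proof writes the target in terms of two convex functions. It then approximates each one separately, using [2], at a temperature $T$ so small that the network is close to its piecewise affine limit. For a smooth function of $n$ variables, this procedure gives an error of order $K^{-2/n}$ with $K$ neurons per component.

However, a difference of two maxima of $K$ affine functions may have $K^2$ linear regions, and separate approximation makes no use of this fact. It is therefore natural to ask: *can the two components cooperate, and can neurons in one be exchanged for neurons in the other?* The question matters in design, where the two widths have different costs. At zero temperature, minimizing the network amounts to solving one convex program for each neuron of the subtracted component, while the other component sets the size of these programs.

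### B. Contribution

We show that the answer is governed by the inertia $(p,q)$ of the Hessian. Up to constant factors, accuracy $\varepsilon$ is reached at low temperature as soon as
$$K_+\ge\varepsilon^{-p/2},\qquad K_-\ge\varepsilon^{-q/2},\qquad K_+^{p}K_-^{q}\ge\varepsilon^{-(p^2+pq+q^2)/2},$$
see Theorem 1. All three conditions are necessary for an open set of targets, which contains explicit quartic polynomials, see Theorem 2. The third condition comes from an obstruction in the fourth derivatives, and so is absent for quadratic targets.

Moreover, we characterize the $C^2$ functions for which the zero-temperature rate $K^{-2/n}$ can be improved at all (Proposition 1). Finally, we locate the temperature at which the lower bound disappears (Theorem 3).

### C. Related work

For convex functions, the rate $K^{-2/n}$ belongs to the classical theory of polytopal approximation [3], [4]. Sharp Sobolev rates were obtained recently in [5], where semiconvex targets are handled by adding a quadratic.

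The closest results for saddles concern the function $xy$. Its optimal triangulations have of the order of $\varepsilon^{-1}$ triangles [6], [7]. Writing it as a difference of two squares requires only of the order of $\varepsilon^{-1/2}$ pieces per square [8], [9]. Our results determine how much of this saving survives for nonquadratic functions, in every dimension. Minimal exact representations by differences of max-affine functions are studied in [10], and their estimation from data in [11]. We are not aware of an earlier rate better than $K^{-2/n}$ for general smooth saddles in this class, or of an approximation lower bound that accounts for the third condition above.

The proofs borrow three classical devices: Gordon's Boolean sum of interpolants [12], Macbeath regions [13], and Poisson summation for Gaussian-like sums, as used in [14].

## II. Notation and technical preliminaries

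Throughout, $\mathcal K\subset\mathbb R^n$ is compact and convex with nonempty interior, and targets are defined on a neighborhood of $\mathcal K$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Lebesgue measure of a set. Positive constants $c,C$ may change from line to line. They may depend on the target and on $\mathcal K$, but not on the widths, weights or temperature. We write
$$\Delta_vF(z)\doteq F(z+v)+F(z-v)-2F(z).$$

### A. Networks of given widths

For $T>0$, a function in $\mathrm{LSE}_T$ of *width* $K$ has the form
$$g(z)=T\log\sum_{k=1}^K\exp(\ell_k(z)/T),$$
with $\ell_1,\dots,\ell_K$ affine. For $T=0$, we set $g=\max_k\ell_k$. Define
$$E_T(\phi;K_+,K_-)\doteq\inf_{g,h}\ \max_{\mathcal K}|\phi-(g-h)|,$$
where $g,h\in\mathrm{LSE}_T$ have widths at most $K_+$ and $K_-$, respectively. Since $0\le g-\max_k\ell_k\le T\log K$, we have $E_T\to E_0$ as $T\to0$. Hence it suffices to prove our estimates for $T>0$.

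**Definition 1.** Let $p,q\ge1$ and $p+q=n$. A *$(p,q)$-saddle* is a $C^4$ function whose Hessian has $p$ positive and $q$ negative eigenvalues at every point of $\mathcal K$. We set $\Gamma\doteq p^2+pq+q^2$ and
$$T_*\doteq\max\big\{K_+^{-2/p},\ K_-^{-2/q},\ (K_+^pK_-^q)^{-2/\Gamma}\big\}.\tag{1}$$

If $K_+=K_-=K$, then $T_*=K^{-2n/(n^2-pq)}$.

### B. Gluing networks

The following lemma shows that widths add over a Voronoi subdivision.

**Lemma 1.** *Let $\phi$ be continuous on a compact set $\Omega$, and let $T,\varepsilon>0$. Let $W_i\subset\Omega$ be the Voronoi cells of finitely many points $c_i\in\mathbb R^n$. Suppose that $g_i,h_i\in\mathrm{LSE}_T$ satisfy $|g_i-h_i-\phi|\le\varepsilon$ on $W_i$. Then there are $g,h\in\mathrm{LSE}_T$ with $|g-h-\phi|\le2\varepsilon$ on $\Omega$, whose widths are the sums of the widths of the $g_i$ and of the $h_i$, respectively.*

*Proof.* Put $w_i(z)=2\langle c_i,z\rangle-|c_i|^2$ and
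$$g=T\log\sum_ie^{(g_i+\Lambda w_i)/T},\qquad h=T\log\sum_ie^{(h_i+\Lambda w_i)/T}.$$
Let $\tilde w_i=w_i-\max_jw_j$ and $u_i=e^{(h_i+\phi+2\varepsilon)/T}-e^{g_i/T}$. Then $u_i>0$ on $W_i=\{\tilde w_i=0\}$. By compactness, there is $\theta>0$ such that $u_i\ge\theta$ wherever $\tilde w_i\ge-\theta$. Therefore, on $\Omega$,
$$\sum_ie^{\Lambda\tilde w_i/T}u_i\ge\theta-e^{-\Lambda\theta/T}\sum_i\max_\Omega|u_i|,$$
which is positive for large $\Lambda$. This means that $g-h<\phi+2\varepsilon$. The other inequality is symmetric. ∎

Points $c_i$ with empty cells can be discarded without changing the other cells.

## III. An approximation theorem for saddles

### A. Preliminary: reduction to a box

Let $\mathcal B(a,b)\doteq\{(x,y)\in\mathbb R^p\times\mathbb R^q:|x|\le a,\ |y|\le b\}$.

**Lemma 2.** *Let $\phi$ be a $(p,q)$-saddle. There are $\mu,M,C>0$ such that, for all $a,b\in(0,1]$, two successive Voronoi subdivisions cut $\mathcal K$ into at most $Ca^{-p}b^{-q}$ pieces with the following property. In suitable affine coordinates, the piece lies in $\mathcal B(a,b)$, and $\phi$ differs by an affine function from a function $f$ on $\mathcal B(2,2)$ satisfying*
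$$\begin{gathered}f(0)=0,\qquad\nabla f(0)=0,\qquad f_{xy}(0)=0,\\ f_{xx}\succeq\mu I,\qquad f_{yy}\preceq-\mu I,\qquad\|D^kf\|\le M\quad(k\le4).\end{gathered}\tag{2}$$
*If $\phi$ is $C^\infty$, every derivative of $f$ is bounded independently of $a$, $b$ and the piece.*

*Proof.* Let $r>0$ be small. First take the Voronoi cells of a maximal $r$-separated subset of $\mathcal K$. Each lies within distance $r$ of its site $z_*$. Let $(x',y')$ be orthonormal coordinates along the positive and negative eigenspaces of $D^2\phi(z_*)$. Subdivide the cell using the lattice $(ra/n)\mathbb Z^p\times(rb/n)\mathbb Z^q$. For fixed $r$, this gives $O(a^{-p}b^{-q})$ nonempty pieces in total.

Consider a piece with lattice point $c$, so that $|c-z_*|\le2r$. If $a\le b$, define $(x,y)$ by
$$(x',y')=c+r(x,\ y+Jx),\qquad J=-\phi_{y'y'}(c)^{-1}\phi_{y'x'}(c).$$
If $a>b$, use instead
$$(x',y')=c+r(x+Jy,\ y),\qquad J=-\phi_{x'x'}(c)^{-1}\phi_{x'y'}(c).$$
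Let $f$ be $\phi$ minus its tangent affine function at $c$. The choice of $J$ gives $f_{xy}(0)=0$. Also, $\|J\|=O(r)\le1$, so the piece lies in $\mathcal B(a,b)$. On $\mathcal B(2,2)$, the matrix $r^{-2}D^2f$ differs from $D^2\phi(z_*)$ by $O(r)$. The eigenvalues of $D^2\phi$ are bounded away from zero on $\mathcal K$, so a sufficiently small fixed $r$ gives all the assertions. ∎

The shape of the box will be chosen according to the available widths.

**Lemma 3.** *If $C_1\ge1$ and $C_1^2T_*\le\delta^2\le1$, then there are $a,b\in[\delta,1]$ with $ab=\delta$ and*
$$C_1\delta^{-p}b^{-q}\le K_+,\qquad C_1\delta^{-q}a^{-p}\le K_-.\tag{3}$$

*Proof.* Let $a_0,b_0$ give equality in (3). By (1), we have $a_0,b_0\le1$ and
$$(a_0b_0)^{pq}=\frac{C_1^n\delta^{-p^2-q^2}}{K_+^pK_-^q}\le C_1^{n-\Gamma}\delta^{pq}\le\delta^{pq}.$$
Increase $a_0$ and $b_0$ within $(0,1]$ until their product is $\delta$. Both are then at least $\delta$. ∎

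### B. Approximation by two families of tangent planes

We can now prove the first main result. On each box, the first component uses tangent planes only along the $x$-space, and the second only along the $y$-space.

**Theorem 1 (Approximation of saddles).** *Let $\phi$ be a $(p,q)$-saddle. Then, for all $K_+,K_-\ge1$ and $T\ge0$,*
$$E_T(\phi;K_+,K_-)\le C\,(T_*+T).$$

*Proof.* Let $a,b\in[\delta,1]$ with $ab=\delta$, let $0<T\le\delta^2$, and let $f$ satisfy (2). Put
$$F_1=f(x,0)+\langle f_y(x,0),y\rangle,\qquad F_2=f(0,y)+\langle f_x(0,y),x\rangle.$$
Apply Taylor's formula in $x$ and then in $y$. The three normalizations at the origin give
$$f-F_1-F_2=\int_0^1\!\!\int_0^1(1-\sigma)(1-t)\,f_{xxyy}(\sigma x,ty)[x,x,y,y]\,d\sigma\,dt.\tag{4}$$
On $\mathcal B(a,b)$, this has absolute value at most $M\delta^2$.

Let $\tau_z$ denote the tangent affine function of $f$ at $z$. For $s\in\mathbb R^p$, put $d=s-x$ and $e(s;x,y)\doteq\tau_{(s,0)}(x,y)-F_1(x,y)$. Since $f_{xy}(0)=0$,
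$$\begin{aligned}e(s;x,y)=&-\int_0^1t\,f_{xx}(x+td,0)[d,d]\,dt\\&+\int_0^1\!\!\int_0^1f_{xxy}(\sigma(x+td),0)[x+td,d,y]\,d\sigma\,dt.\end{aligned}\tag{5}$$
If $\max(|x|,|s|)\,|y|\le2\delta$, the second term is at most $2M\delta|d|$ in absolute value. In that case,
$$-C(\delta^2+|d|^2)\le e(s;x,y)\le C\delta^2-\tfrac\mu4|d|^2.\tag{6}$$

Now define
$$g=T\log\sum_se^{\tau_{(s,0)}/T},\qquad h=T\log\sum_{s'}e^{-\tau_{(0,s')}/T}.$$
The sums run over $s\in(\delta/n)\mathbb Z^p$ with $|s|\le2a$, and over $s'\in(\delta/n)\mathbb Z^q$ with $|s'|\le2b$. The widths are at most $C(a/\delta)^p$ and $C(b/\delta)^q$.

Let $(x,y)\in\mathcal B(a,b)$. Some $s$ lies within $\delta$ of $x$, so (6) gives $g-F_1\ge-C\delta^2$. Since $T\le\delta^2$, it also gives
$$g-F_1\le C\delta^2+T\log\sum_se^{-\mu|s-x|^2/(4\delta^2)}\le C\delta^2.$$
The same argument for $-f$, with $x$ and $y$ exchanged, gives $|h+F_2|\le C\delta^2$. By (4), $|f-(g-h)|\le C\delta^2$ on $\mathcal B(a,b)$.

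Adding an affine function to $g$ does not change its width. We may thus use this construction on each piece of Lemma 2, and apply Lemma 1 twice. The resulting network has error at most $C\delta^2$ on $\mathcal K$. Its widths are at most $C_1\delta^{-p}b^{-q}$ and $C_1\delta^{-q}a^{-p}$, for a constant $C_1\ge1$.

Finally, take $\delta^2=\max(C_1^2T_*,T)$. If $\delta\le1$, choose $a,b$ by Lemma 3. If $\delta>1$, the zero network suffices. ∎

**Example 1.** Let $n=2$ and $\det D^2\phi<0$ on $\mathcal K$. For $T\le c\varepsilon$, accuracy $\varepsilon$ is reached with widths of order $(\varepsilon^{-3/4},\varepsilon^{-3/4})$, or $(\varepsilon^{-1},\varepsilon^{-1/2})$, or $(\varepsilon^{-1/2},\varepsilon^{-1})$. The quadratic $x^2-y^2$ needs only $(\varepsilon^{-1/2},\varepsilon^{-1/2})$. The next section shows that an arbitrarily small quartic perturbation can destroy this further saving.

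## IV. Optimality of the trade-off

### A. Preliminary: convex cells at positive temperature

A max-affine function of width $K$ is affine on each of $K$ convex cells. We need a version of this fact for $T>0$ that does not lose a factor $\log K$.

Given $g\in\mathrm{LSE}_T$, put $\omega_k=e^{(\ell_k-g)/T}$. These functions are log-concave and sum to one. For a closed ball $B$ and $L\ge1$, define the *cells*
$$\mathcal C_k\doteq\{z\in B:\ \omega_k(z)\ge e^{-L}\max_B\omega_k\}.$$

**Lemma 4.** *The cells are compact and convex, and*
$$0\le\Delta_vg(z)\le2LT\quad\text{whenever }z\pm v\in\mathcal C_k.\tag{7}$$
*For each $\theta\in(0,1)$, there is $L=L(n,\theta)$ such that $\int_{B\setminus\mathcal C_k}\omega_k\le\theta\int_B\omega_k$ for all $k$. In particular, $|B\setminus\bigcup_k\mathcal C_k|\le\theta|B|$.*

*Proof.* The function $u=-\log(\omega_k/\max_B\omega_k)$ is convex, has minimum zero on $B$, and differs from $g/T$ by an affine function. As $\mathcal C_k=\{z\in B:u\le L\}$, the first assertions follow.

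Let $m(t)=|\{z\in B:u\le t\}|$. Contracting toward a minimizer of $u$ shows that $m(t)\le t^nm(1)$ for $t\ge1$. Hence
$$\int_{B\setminus\mathcal C_k}e^{-u}\le m(1)\int_L^\infty t^ne^{-t}dt,\qquad\int_Be^{-u}\ge m(1)/e.$$
This gives $L(n,\theta)$. Summing over $k$ gives the last assertion. ∎

**Lemma 5.** *Let $z=(x,y)$ be orthonormal coordinates with $x\in\mathbb R^p$, where $1\le p\le n$. Suppose that $\phi_{xx}\succeq\mu I\succ0$ and $|\phi-(g-h)|\le\varepsilon$ on $B$, where $g,h\in\mathrm{LSE}_T$. Put $\rho=\varepsilon+T$. For fixed $L$, every section of a cell of $g$ parallel to the $x$-space has diameter at most $C\sqrt\rho$. Moreover, $g$ has width at least $c\rho^{-p/2}$.*

*Proof.* Let $z\pm v\in\mathcal C_k$ with $v\in\mathbb R^p\times\{0\}$. By (7) and the convexity of $h$,
$$\mu|v|^2\le\Delta_v\phi(z)\le4\varepsilon+2LT.$$
This bounds the sections, and gives $|\mathcal C_k|\le C\rho^{p/2}$. For $L=L(n,1/2)$, the cells cover half of $B$, which bounds the width. ∎

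These lemmas already identify the targets for which the two components can cooperate.

**Proposition 1.** *Let $\phi$ be $C^2$. Then $E_0(\phi;K,K)=o(K^{-2/n})$ if and only if $D^2\phi$ is neither positive definite nor negative definite at any point of $\mathcal K$.*

*Proof.* If the Hessian is definite somewhere, it is definite on a ball in $\mathcal K$. Lemma 5, applied with $p=n$ to $\phi$ or $-\phi$, gives $E_0\ge cK^{-2/n}$.

Otherwise, fix an integer $m$ and cut $\mathcal K$ by a grid of side $r$. On each piece, $\phi$ is within $o(r^2)$ of a second-order Taylor polynomial, uniformly over the pieces. Its quadratic part is a difference of two positive semidefinite forms, each of rank at most $n-1$. Each form is within $Cr^2/m^2$ of a maximum of $m^{n-1}$ tangent planes.

Lemma 1, at a vanishingly small temperature, gives widths $Cr^{-n}m^{n-1}$ and error $Cr^2/m^2+o(r^2)$. Thus $\limsup_KK^{2/n}E_0\le Cm^{-2/n}$, and $m$ is arbitrary. ∎

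### B. A fourth-order obstruction

**Definition 2.** Let $p\ge q$. A $(p,q)$-saddle $\phi$ is *stiff* if there are an interior point of $\mathcal K$, orthonormal coordinates $(x,y)\in\mathbb R^p\times\mathbb R^q$, and constants $\mu,\nu,\kappa>0$ with $2\nu^2<\kappa\mu$, such that at that point
$$\phi_{xx}\succ\mu I,\quad\phi_{yy}\prec-\mu I,\quad|D^3\phi[u,v,w]|<\nu,\quad D^4\phi[u,u,v,v]>\kappa\tag{8}$$
for all unit vectors $u,v,w\in\mathbb R^n$. If $p<q$, we call $\phi$ stiff when $-\phi$ is stiff.

Stiffness is an open condition in the $C^4$ topology. The next example shows that it occurs for every inertia.

**Example 2.** Let $0$ be interior to $\mathcal K$, let $p\ge q$, and consider
$$\phi(x,y)=|x|^2-|y|^2+\alpha\,(|x|^2+|y|^2)^2.$$
For small $\alpha>0$, this is a $(p,q)$-saddle. At the origin, $D^3\phi=0$ and $D^4\phi[u,u,v,v]=8\alpha|u|^2|v|^2+16\alpha\langle u,v\rangle^2$. Hence $\phi$ is stiff. For $p<q$, take a small $\alpha<0$.

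**Theorem 2 (Matching lower bound).** *Let $\phi$ be a stiff $(p,q)$-saddle. Then, for all $K_+,K_-\ge1$ and $T\ge0$,*
$$E_T(\phi;K_+,K_-)+T\ge c\,T_*.$$
*In particular, $E_T$ has exact order $T_*$ for $0\le T\le cT_*/2$.*

*Proof.* Replacing $\phi$ by $-\phi$ exchanges $(p,K_+)$ with $(q,K_-)$, so we may assume $p\ge q$. Choose a closed ball $B\subset\mathcal K$ on which (8) holds.

Let $g,h\in\mathrm{LSE}_T$ have widths at most $K_+,K_-$ and satisfy $|\phi-(g-h)|\le\varepsilon$. Put $\rho=\varepsilon+T$. Lemma 5, applied to $\phi$ and to $-\phi$, gives $K_+\ge c\rho^{-p/2}$ and $K_-\ge c\rho^{-q/2}$. It remains to prove
$$K_+^pK_-^q\ge c\rho^{-\Gamma/2}.\tag{9}$$

*Step 1: many points of one cell of $h$ lie deep inside large cells of $g$.* Take the cells $\mathcal C_k$ of $g$ with $L=L(n,1/2)$. Put $m_k=\int_B\omega_k$, so that $|\mathcal C_k|\ge\int_{\mathcal C_k}\omega_k\ge m_k/2$. For $z\in\mathcal C_k$, consider the centered Macbeath region
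$$\mathcal M_k(z)=\{v:z\pm v\in\mathcal C_k\}.$$
The change of variables $(z,v)\mapsto(z+v,z-v)$ gives $\int_{\mathcal C_k}|\mathcal M_k(z)|\,dz=2^{-n}|\mathcal C_k|^2$. Since $|\mathcal M_k(z)|\le|\mathcal C_k|$, the set
$$S_k=\{z\in\mathcal C_k:|\mathcal M_k(z)|\ge2^{-n-1}|\mathcal C_k|\}$$
has measure at least $2^{-n-1}|\mathcal C_k|$. On $\mathcal C_k$, the function $\omega_k$ varies by a factor at most $e^L$. Hence $\int_{S_k}\omega_k\ge e^{-L}2^{-n-2}m_k$.

Call $k$ *heavy* if $m_k\ge|B|/(2K_+)$. The heavy indices have total mass at least $|B|/2$. Let $S$ be the union of their sets $S_k$. Then
$$|S|\ge\sum_{k\text{ heavy}}\int_{S_k}\omega_k\ge2\theta|B|,\qquad\theta\doteq e^{-L}2^{-n-4}.$$
Take the cells of $h$ with $L'=L(n,\theta)$. By Lemma 4, one of them, say $\mathcal D$, satisfies
$$|S\cap\mathcal D|\ge\theta|B|/K_-.\tag{10}$$

For each $z\in S\cap\mathcal D$, choose a heavy $k$ with $z\in S_k$, and let $G(z)\subset\mathbb R^q$ be the projection of $\mathcal M_k(z)$ on the $y$-space. This set is compact and convex, and contains $0$. We have $|\mathcal M_k(z)|\ge c/K_+$, and Lemma 5 bounds the fibers of the projection. Therefore
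$$|G(z)|\ge V\doteq c\,\rho^{-p/2}/K_+.\tag{11}$$

*Step 2: distant points cannot share a long vector.* We claim that there is a constant $A$ such that, for $z_1,z_2\in S\cap\mathcal D$,
$$\zeta\in G(z_1)\cap G(z_2)\quad\Longrightarrow\quad|z_1-z_2|\,|\zeta|\le A\sqrt\rho.\tag{12}$$
For $i=1,2$, choose $v_i$ with $y$-component $\zeta$ such that $z_i+v_i$ and $z_i-v_i$ lie in a common cell of $g$. Put $z_0=(z_1+z_2)/2$ and $v_0=(v_1+v_2)/2$. Consider the nine-point functional
$$H(F)\doteq\Delta_{v_1}F(z_1)+\Delta_{v_2}F(z_2)-2\Delta_{v_0}F(z_0).$$
By (7) and the convexity of $g$, we have $H(g)\le4LT$. Grouping the nine terms in the other direction gives
$$\begin{aligned}H(h)=&\sum_\pm\big[h(z_1\pm v_1)+h(z_2\pm v_2)-2h(z_0\pm v_0)\big]\\&-2\big[h(z_1)+h(z_2)-2h(z_0)\big]\ \ge\ -4L'T,\end{aligned}$$
because $h$ is convex and $z_1,z_2\in\mathcal D$. Thus
$$H(\phi)\le16\varepsilon+4(L+L')T.\tag{13}$$

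For a lower bound, put $u=(z_2-z_1)/2$ and $w=(v_2-v_1)/2$, so that $w\in\mathbb R^p\times\{0\}$. For $|\sigma|\le1$, write $z=z_0+\sigma u$ and $v=v_0+\sigma w$, and define
$$\Phi(\sigma)\doteq\Delta_v\phi(z)=\int_{-1}^1(1-|t|)\,D^2\phi(z+tv)[v,v]\,dt.$$
The points $z+tv$ are convex combinations of the four points $z_i\pm v_i$, so they lie in $B$. With $u_t=u+tw$, differentiation gives
$$\Phi''=\int_{-1}^1(1-|t|)\Big(D^4\phi[u_t,u_t,v,v]+4D^3\phi[u_t,v,w]+2D^2\phi[w,w]\Big)dt.$$
By (8), the expression in parentheses is at least
$$\kappa|u_t|^2|v|^2-4\nu|u_t||v||w|+2\mu|w|^2\ge\kappa_0|u_t|^2|v|^2,$$
where $\kappa_0=\kappa-2\nu^2/\mu>0$. Now $|v|\ge|\zeta|$ and $\int_{-1}^1(1-|t|)|u_t|^2dt\ge|u|^2$. It follows that
$$H(\phi)=\int_{-1}^1(1-|\sigma|)\Phi''(\sigma)\,d\sigma\ge\kappa_0|u|^2|\zeta|^2.$$
Together with (13), this proves (12).

*Step 3: packing directions.* For $z\in S\cap\mathcal D$, let $R(z)=\max_{\zeta\in G(z)}|\zeta|$. By (11), $R(z)\ge cV^{1/q}$. Define the closed set
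$$\Theta(z)=\{\xi\in\mathbb S^{q-1}:R(z)\,\xi/2\in G(z)\}.$$
Let $\zeta_*\in G(z)$ have norm $R(z)$. The set $\frac34\zeta_*+\frac14G(z)$ lies in $G(z)$ and has measure at least $4^{-q}V$. Its points have norms between $R(z)/2$ and $R(z)$, so their directions belong to $\Theta(z)$. In polar coordinates, this shows that $\Theta(z)$ has surface measure at least $cVR(z)^{-q}$. For $q=1$, surface measure means counting measure.

Consider the closed balls with centers $z\in S\cap\mathcal D$ and radii $r(z)=2A\sqrt\rho/R(z)$. The radii are bounded. By Vitali's covering lemma, there is a countable disjoint subfamily, with centers $z_i$, whose fivefold enlargements cover $S\cap\mathcal D$. Write $R_i=R(z_i)$.

The sets $\Theta(z_i)$ are pairwise disjoint. Indeed, a direction common to $\Theta(z_i)$ and $\Theta(z_j)$ would give a vector in $G(z_i)\cap G(z_j)$ of norm $\min(R_i,R_j)/2$. But disjointness of the balls gives $|z_i-z_j|>2A\sqrt\rho/\min(R_i,R_j)$, contradicting (12). Consequently,
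$$\sum_iR_i^{-q}\le C/V.$$

By Lemma 5 for $-\phi$, the sections of $\mathcal D$ parallel to the $y$-space have measure at most $C\rho^{q/2}$. Hence a ball of radius $5r$ meets $\mathcal D$ in measure at most $C\rho^{q/2}r^p$. Using $p\ge q$ and $R_i\ge cV^{1/q}$, we obtain
$$|S\cap\mathcal D|\le C\rho^{n/2}\sum_iR_i^{-p}\le C\rho^{n/2}V^{-(p-q)/q}\sum_iR_i^{-q}\le C\rho^{n/2}V^{-p/q}.$$
Substituting (10) and (11) and raising to the power $q$ gives $K_-^{-q}\le C\rho^{(nq+p^2)/2}K_+^p$. Since $nq+p^2=\Gamma$, this is (9). ∎

## V. Networks above the critical temperature

Theorem 2 gives no information when $T$ is much larger than $T_*$. We next show that no polynomial lower bound holds there.

**Theorem 3 (Critical temperature).** *Let $\phi$ be a $C^\infty$ $(p,q)$-saddle, let $\eta\in(0,1]$, and let $N\ge1$. There is $C=C(\phi,\mathcal K,\eta,N)$ such that*
$$E_T(\phi;K_+,K_-)\le C\,T^N\qquad\text{whenever}\qquad T_*^{1/(1+\eta)}\le T\le1.$$

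*Proof.* We may assume that $T$ is small, since otherwise the zero network suffices. Put $\delta=\sqrt T$ and $\lambda=T^{\eta/(7n)}$. Let $a,b\in[\delta,1]$ with $ab=\delta$. Apply Lemma 2 with $(\lambda a,\lambda b)$, and consider one piece, with its function $f$. We use the variables $Z=(X,Y)=(x/a,y/b)\in\mathcal B(\lambda,\lambda)$.

*Step 1: the sums are smooth up to a negligible error.* Let
$$P=\lambda^p\sum_se^{\tau_{(s,0)}/T},\qquad s\in\lambda\delta\,\mathbb Z^p,\quad|s|\le a+\delta/\lambda.$$
Here $|s|\le\min(2,2a/\lambda)$. Thus (6) applies, and there are at most $C\lambda^{-2p}(a/\delta)^p$ terms.

Fix a smooth $\chi:\mathbb R^p\to[0,1]$, supported in the unit ball and equal to one on the ball of radius $1/2$. Define
$$\Psi(u,Z)=\chi(\lambda u)\exp\big(e(x+\delta u;x,y)/T\big).$$
By (5) and $ab=\delta$, the exponent equals
$$-\int_0^1t\,f_{xx}(\xi_t,0)[u,u]\,dt+\int_0^1\!\!\int_0^1f_{xxy}(\sigma\xi_t,0)[X+tbu,u,Y]\,d\sigma\,dt,$$
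where $\xi_t=aX+t\delta u$. Each of its derivatives in $(u,Z)$ is $O(1+|u|^2)$, uniformly in $T,a,b$. By (6), each derivative of $\Psi$ is therefore $O(e^{-\mu|u|^2/8})$. It follows that $A_1(Z)=\int\Psi(u,Z)\,du$ has uniformly bounded derivatives of every order. The lower bound in (6) gives $A_1\ge c$.

For every $k$, Poisson summation yields
$$\lambda^p\sum_{s\in\lambda\delta\mathbb Z^p}\Psi((s-x)/\delta,Z)=A_1(Z)+O(\lambda^k).$$
Every nonzero term here corresponds to a term of $P$. The cutoff affects only terms of $Pe^{-F_1/T}$ that are $O(e^{-\mu/(16\lambda^2)})$, and their number is polynomial in $1/T$. Hence
$$P=e^{F_1/T}A_1\,(1+O(T^N)).$$
Symmetrically, there is a positive exponential sum $Q$, with at most $C\lambda^{-2q}(b/\delta)^q$ terms, such that $Q=e^{-F_2/T}A_2(1+O(T^N))$, where $A_2$ has the same properties as $A_1$. Therefore
$$e^{f/T}=U\,\frac PQ\,(1+O(T^N)),\qquad U\doteq e^{(f-F_1-F_2)/T}\frac{A_2}{A_1}.\tag{14}$$
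By (4) and $a^2b^2=T$, the function $U(Z)$ has uniformly bounded derivatives of every order, and $U\ge c$.

*Step 2: a subtraction-free correction.* Take the Taylor polynomial $\Pi$ of $U$ in the variables $e^{Z_1},\dots,e^{Z_n}$ at $Z=0$. Choose its degree $k$, independently of $T$, so that $\lambda^k\le T^N$. Its coefficients are bounded, and $\Pi=U(1+O(T^N))$ on $\mathcal B(\lambda,\lambda)$.

Separate its positive and negative coefficients to write $\Pi=\Pi_+-\Pi_-$. Since $\Pi\ge c$ and $\Pi_+\le C$, the ratio $\vartheta=\Pi_-/\Pi_+$ lies in $[0,1-c]$. Thus, for some $m=O(\log(1/T))$,
$$\frac{\Pi_+^m}{\sum_{j=0}^{m-1}\Pi_+^{m-1-j}\Pi_-^j}=\frac{\Pi}{1-\vartheta^m}=U\,(1+O(T^N)).$$
The numerator and denominator on the left are polynomials of degree at most $km$ with nonnegative coefficients. Each is therefore a positive exponential sum with $O(\log^n(1/T))$ terms.

Multiply them by $P$ and $Q$, respectively, and apply $T\log$. By (14), we obtain a network with error $O(T^N)$ on the piece. Since $p,q\le n-1$, its widths are at most $C\lambda^{-2n}(a/\delta)^p$ and $C\lambda^{-2n}(b/\delta)^q$.

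*Step 3: gluing.* There are at most $C\lambda^{-n}a^{-p}b^{-q}$ pieces. By Lemma 1, the total widths are bounded by the left sides of (3), with $C_1=C\lambda^{-3n}$. For small $T$,
$$C_1^2T_*\le C\,T^{-6\eta/7}\,T^{1+\eta}\le\delta^2.$$
Lemma 3 then provides admissible $a$ and $b$. ∎

## VI. Positive functions and optimization-based design

As observed in [1], the logarithmic change of variables turns a network into a ratio $\psi_T/\psi'_T$ of generalized posynomials, with $K_+$ monomials in the numerator and $K_-$ in the denominator. This gives a quantitative form of [1, Theorem 3].

**Corollary 1.** *Let $\ell$ be positive on a neighborhood of $\exp(\mathcal K)$, and suppose that $\phi=\log\circ\,\ell\circ\exp$ is a $(p,q)$-saddle. For $0<T\le1$, the infimum over such ratios of*
$$\max_{\exp(\mathcal K)}\frac{|\ell-\psi_T/\psi'_T|}{\min(\ell,\psi_T/\psi'_T)}$$
*is at most $C(T_*+T)$. If $\phi$ is stiff, it is at least $cT_*-T$.*

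*Proof.* For $\alpha,\beta>0$, we have $|\alpha-\beta|/\min(\alpha,\beta)=e^{|\log\alpha-\log\beta|}-1$. The infimum is therefore $e^{E_T}-1$, and Theorems 1 and 2 apply. ∎

The trade-off also has a direct meaning in design. If $h=\max_j\ell'_j$, then
$$\min_{\mathcal K}(g-h)=\min_{j\le K_-}\ \min_{\mathcal K}(g-\ell'_j),$$
so the surrogate is minimized globally by $K_-$ convex programs. By Theorem 1, every $(p,q)$-saddle has an $\varepsilon$-accurate surrogate with $K_-=O(\varepsilon^{-q/2})$ and $K_+=O(\varepsilon^{-n/2})$. The exponent $q/2$ is the one found by Vavasis [15] for indefinite quadratic programs. For stiff targets, Theorem 2 shows that this minimal number of programs forces $K_+\ge c\varepsilon^{-n/2}$. Along the optimal frontier, dividing $K_+$ by $t^q$ requires multiplying $K_-$ by $t^p$, up to constants.

## VII. Conclusions

We found the exact order of the worst-case trade-off between the two widths of a low-temperature $\mathrm{DLSE}_T$ network on smooth saddles, for every inertia. With equal widths, the exponent improves from $2/n$ to $2n/(n^2-pq)$, and no further. For smooth stiff targets, the scale $T_*$ that measures the zero-temperature error also separates polynomial from superpolynomial accuracy.

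The constants depend on the target and on the dimension, and we have not estimated the weights produced by the gluing. Two questions remain open: the rates of individual saddles that are neither quadratic nor stiff, and the behavior of the error when $T/T_*$ grows more slowly than every power of $1/T_*$.
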